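# Root-n theory of local polynomial propensity weighting for survey nonresponse under general sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Survey weights can be adjusted for unit nonresponse with response probabilities fitted by local polynomial regression. The existing design-based theory bounds the variance of the adjusted mean by $O(1/(nh))$, where $h$ is the bandwidth. We show that the variance of the same estimator is $O(1/n)$. This follows from finite-sample bounds that hold for every sampling design, every configuration of $d$-dimensional covariates and every fixed study variable, and whose bias terms are sharp. For well-spread samples we also correct the weights, without using the study variable, so that the bias of order $1/(nh^d)$ is replaced by any prescribed power of it. We obtain root-$n$ confidence intervals with asymptotically exact coverage for propensities of any smoothness greater than $d/2$. Below $d/2$, no estimator attains this rate.

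**Key Words:** unit nonresponse, design-based inference, leverage, bias correction, variance estimation.

## 1 INTRODUCTION

A survey agency usually treats unit nonresponse by building one set of adjusted weights and applying it to all study variables. Under propensity weighting, the adjustment factor of a respondent is the reciprocal of a fitted response probability. For a correct parametric response model, Kim and Kim (2007) give the root-$n$ theory and variance estimators. Much less is known for nonparametric fits, as the review of Dagdoug and Haziza (2026) explains.

Giommi (1984) introduced kernel estimates of the response probabilities, and Da Silva and Opsomer (2006) analyzed the resulting estimator. Da Silva and Opsomer (2008, 2009) extended the analysis to local polynomials. Theorem 1 of their 2008 report, cited below as DO, gives a variance bound of order $1/(nh)$. It assumes one covariate with a smooth positive density, a nonvanishing sampling fraction, and conditions on inclusion probabilities up to order eight. Recently, Heng, Shen and Guo (2026) obtained design-based coverage with nonparametric propensities by taking unions of confidence intervals over regenerated fits.

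Root-$n$ results are available for independent, identically distributed observations. Hirano, Imbens and Ridder (2003) treat series fits, assuming $7d$ derivatives of the propensity, a covariate density bounded away from zero and a smooth outcome regression. Ichimura and Linton (2005) identify and correct a degrees-of-freedom bias of local smoothers; see also Choi and Yang (2019). For a logistic model with $J$ parameters, Su et al. (2023) need $J^2\ll n$ without correction and $J^{3/2}\ll n$ with it. The smoothness threshold $d/2$ is known in this setting from the theory of higher order influence functions (Robins et al. 2009; Liu et al. 2017). These results average over random covariates and outcomes, so they do not cover a fixed population sampled by a complex design.

We condition on the sample and use the fact that a local polynomial smoother is a bounded operator for every configuration of points. This gives four results.

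1. With a fixed floor on the fitted propensities, the adjusted mean has sub-Gaussian fluctuations of order $n^{-1/2}$ and an explicit linearization. No condition is placed on the design or the covariates, and the bias bound is sharp. We are not aware of such a result even for independent observations.
2. Under the assumptions of DO, their estimator has variance $O(1/n)$. For even degree its bias bound also improves.
3. An explicit correction of the weights removes the degrees-of-freedom bias to any order $q$, without sample splitting. With $J=h^{-d}$ as the number of parameters, it needs only $J^{2q/(2q-1)}\ll n$.
4. A closed-form variance estimator gives asymptotically exact Wald intervals, also when the sampling fraction vanishes.

Section 2 defines the estimators and Section 3 states their properties. The Appendix contains the assumptions, proofs and lemmas.

## 2 WEIGHTING BY LOCAL POLYNOMIAL REGRESSION

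Each unit of $U=\{1,\dots,N\}$ carries fixed values $x_i\in[0,1]^d$ and $y_i\in\mathbb R$. The target is $\bar y_N=N^{-1}\sum_U y_i$. A sample $s$ has inclusion indicators $I_i$ and inclusion probabilities $\pi_i>0$. Put

$$w_i=\frac1{N\pi_i},\qquad n=N\min_{i\in U}\pi_i,\qquad \bar y_\pi=\sum_{i\in s}w_iy_i .$$

Thus $w_i\le 1/n$. When the $\pi_i$ are comparable, as in DO, $n$ has the order of the expected sample size. Given $s$, the response indicators $R_i$ are independent Bernoulli variables with means $\phi_i=\phi(x_i)$. We observe $x_i$ and $R_i$ on $s$, and $y_i$ when $R_i=1$.

Let $z(x)$ be the vector of monomials of total degree at most $k$, starting with $1$, and let $\mathbf e_1=z(0)$. For a kernel $K$, a bandwidth $h$ and a small ridge $\rho>0$, write $x_{ij}=(x_j-x_i)/h$ and define

$$\mathbf T_i=\sum_{j\in s}w_jK(x_{ij})\,z(x_j-x_i)z(x_j-x_i)'+\rho\mathbf I,\qquad L_{ij}=w_jK(x_{ij})\,\mathbf e_1'\mathbf T_i^{-1}z(x_j-x_i).$$

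The local polynomial fit at $x_i$ is $u_i=\sum_{j\in s}L_{ij}R_j$. For a fixed floor $\tau>0$, the propensity weighting estimator is

$$\hat y=\sum_{i\in s}w_iy_iR_i/\hat\phi_i,\qquad \hat\phi_i=\max(u_i,\tau).\tag{1}$$

The estimator of DO, denoted by $\hat y^\circ$, is (1) with the floor $\delta_2/(Nh)$ and with $\rho=\delta_1h/N^2$, the ridge of Breidt and Opsomer (2000). Here $\delta_1$ and $\delta_2$ are positive constants.

We next define corrected weights of order $q\ge1$. Fix $i\in s$. For $t\in[0,1]^s$, set $R_i^*=1$, let the other $R_j^*$ be independent Bernoulli$(t_j)$ variables, and put $\xi=L(R^*-t)$. The moments

$$A^i_{j_1\dots j_r}(t)=\mathrm E(\xi_{j_1}\cdots\xi_{j_r})$$

are polynomials in $t$ whose coefficients are determined by $L$. With $\partial_j=\partial/\partial t_j$, define

$$\mathcal B_ig=\sum_{r=1}^{2q-1}\frac1{r!}\sum_{j_1,\dots,j_r\in s}A^i_{j_1\dots j_r}\,\partial_{j_1}\cdots\partial_{j_r}g,\qquad G_i=\sum_{r=0}^{q-1}(-\mathcal B_i)^r\,\frac1{t_i}.\tag{2}$$

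The corrected estimator is

$$\hat y^{[q]}=\sum_{i\in s}w_iy_iR_i\,G_i(\hat\phi).\tag{3}$$

Its weights do not involve $y$, and $\hat y^{[1]}=\hat y$. For $q=2$,

$$G_i=t_i^{-1}+A^i_i\,t_i^{-2}-A^i_{ii}\,t_i^{-3}+A^i_{iii}\,t_i^{-4}.$$

Inverting a bias operator by a Neumann series is the idea behind iterated bootstrap and Taylor corrections (Hall and Martin 1988; Jiao and Han 2020; Koltchinskii 2021). The operator in (2) is adapted to weighting in two ways. It conditions on the response of unit $i$. It also uses only the fluctuation $L(R^*-t)$, because $L$ is not a projection.

## 3 ASYMPTOTIC PROPERTIES

The assumptions are listed in Section A.1. A subscript $s$ on $\mathrm E$, $\mathrm{Var}$ or $\Pr$ denotes conditioning on the sample. Products and quotients of vectors are coordinatewise. We write

$$m=nh^d,\qquad M=\sum_{s}w_i,\qquad \|v\|_p=\Big(\sum_{s}w_i|v_i|^p\Big)^{1/p},\qquad (L^*v)_j=\frac1{w_j}\sum_{i\in s}w_iL_{ij}v_i,$$

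so that $L^*$ is the adjoint of $L$ for $\|\cdot\|_2$. Also let

$$\epsilon_j=R_j-\phi_j,\qquad \psi=y/\phi-L^*(y/\phi),\qquad V_R=\sum_{s}w_j^2\psi_j^2\phi_j(1-\phi_j).$$

The positive constants $c,C$ depend only on $d,k,\beta,\tau$ and the constants in the assumptions in force. Limits are taken along a sequence of populations of strictly increasing size, whose index is suppressed.

**Theorem 1.** *Assume (B1), (B2), (C1) and (C2). Let $B=\mathrm E_s\hat y-\bar y_\pi$, and define $\mathcal E$ by*

$$\hat y=\bar y_\pi+B+\sum_{j\in s}w_j\psi_j\epsilon_j+\mathcal E.\tag{4}$$

*For every sample, all values of the $x_i$ and $y_i$, all $t>0$ and all $2\le p\le\infty$,*

$$\mathrm{Var}_s(\hat y)\le \frac{C\|y\|_2^2}{n},\qquad \Pr{}_s\Big\{|\hat y-\mathrm E_s\hat y|>\frac{t\|y\|_2}{\sqrt n}\Big\}\le2e^{-ct^2},\tag{5}$$

$$|B|\le C\big(M^{1/2}h^\beta+n^{-1}\big)\|y\|_2+Cm^{-1+1/p}\|y\|_p,\tag{6}$$

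$$\mathrm E_s\mathcal E^2\le \frac Cn\|y\|_p^2\big(m^{-1}+Mh^{2\beta}\big)^{1-2/p}.\tag{7}$$

**Corollary 1.** *If (A1) also holds, then under every sampling design*

$$\mathrm E|\hat y-\bar y_\pi|\le C\big(n^{-1/2}+h^\beta+m^{-1+1/p}\big).$$

*For uniformly bounded $y_i$ one may take $p=\infty$.*

**Remark 1.** The covariates may be tied, clustered, or concentrated on a lower-dimensional set, and the local design matrices may be singular. For bounded $y_i$, the adjustment error is $O(n^{-1/2})$ when $n^{-1/(2d)}\lesssim h\lesssim n^{-1/(2\beta)}$. Proposition 1 shows that this range of bandwidths is exact. It is nonempty precisely when $\beta\ge d$.

The next theorem concerns the estimator of DO with its own vanishing floor. The moments are taken over both the design and the response mechanism.

**Theorem 2.** *Let $d=1$ and assume (D1)–(D3), which follow from the conditions of Theorem 1 of DO. Put $Z=\bar y_\pi-\bar y_N+\sum_sw_j\psi_j\epsilon_j$. For almost every sequence of covariates there are numbers $\tilde B$, not depending on the sample or the responses, such that*

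$$\mathrm E(\hat y^\circ-\bar y_N-\tilde B-Z)^2=O\Big(\frac1{n^2h^2}+\frac{h^{2k+1}}n\Big)=o\Big(\frac1n\Big).\tag{8}$$

*Moreover,*

$$\mathrm{Var}(\hat y^\circ)=\mathrm{Var}(\bar y_\pi)+\mathrm E V_R+o(1/n)=O(1/n),\tag{9}$$

*and both $\tilde B$ and $\mathrm E\hat y^\circ-\bar y_N$ are*

$$\begin{cases}O\big(h^{k+7/4}+(nh)^{-1}\big),&k\text{ even},\\ O\big(h^{k+1}+(nh)^{-1}\big),&k\text{ odd}.\end{cases}\tag{10}$$

**Remark 2.** DO have $O(1/(nh))$ in place of (9) and $k+3/2$ in place of $k+7/4$. For a local linear fit, their best bound on the mean squared error is $O(n^{-4/5})$. Theorem 2 gives $O(n^{-1})$ whenever $n^{-1/2}\ll h\lesssim n^{-1/4}$. By (9), $\sqrt{nh}\,(\hat y^\circ-\mathrm E\hat y^\circ)$ tends to zero. Hence there is no nondegenerate limit law at the scale used in their Corollary 1.

Write $i\sim j$ when $|x_i-x_j|_\infty\le h$. We call a sample *$\Gamma$-regular* if, for all $i,j\in s$,

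$$|L_{ij}|\le\Gamma w_jh^{-d}\qquad\text{and}\qquad\sum_{l\in s,\ l\sim i}w_l\le\Gamma h^d.\tag{11}$$

This can be checked before any response is observed.

**Theorem 3.** *Assume (B1), (B2), (C1) and (C2), and fix $q\ge1$. For every $\Gamma$-regular sample and all $y_i$,*

$$|\mathrm E_s\hat y^{[q]}-\bar y_\pi|\le C\|y\|_1\big(h^\beta+n^{-1}+m^{-q}\big),\tag{12}$$

$$\mathrm{Var}_s(\hat y^{[q]}-\hat y)\le\frac{C\|y\|_2^2}{nm^2},\qquad\max_{i\in s}|G_i(\hat\phi)-\hat\phi_i^{-1}|\le \frac Cm,\tag{13}$$

*where $C$ also depends on $q$ and $\Gamma$.*

**Remark 3.** As $m\to\infty$, the correction leaves the first-order variance unchanged. The $\hat\phi_i$ are bounded above in a regular sample, so all corrected weights are positive once $m$ exceeds a constant.

For variance estimation, let $\sum_{i,j\in s}\Omega_{ij}w_iy_iw_jy_j$ be the estimator one would use under full response. Put $\hat c_i=w_iy_iR_i/\hat\phi_i$ and $\hat\psi=y/\hat\phi-L^*(Ry/\hat\phi^2)$, and define

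$$\hat V=\sum_{i\ne j}\Omega_{ij}\hat c_i\hat c_j+\sum_i\Omega_{ii}\hat\phi_i\hat c_i^2+\sum_jw_j^2R_j(1-\hat\phi_j)_+\hat\psi_j^2.\tag{14}$$

Only the respondents' values of $y$ enter (14).

**Theorem 4.** *Assume (A1)–(A3), (B1), (B2) and (C1)–(C3). Fix $q\ge1$ and suppose that*

$$nh^{2\beta}\to0,\qquad m^{2q}/n\to\infty.\tag{15}$$

*If $q\ge2$, suppose also that the $I_i$ are negatively associated or, more generally, that for some fixed $\Gamma$ the sample is $\Gamma$-regular with probability tending to one. Then $n\hat V=v_0+nV_R+o_p(1)$, with $v_0$ as in (A3). If $v_0+nV_R$ is bounded away from zero in probability, in particular if $v_0>0$, then*

$$\frac{\hat y^{[q]}-\bar y_N}{\hat V^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

**Remark 4.** Bandwidths satisfying (15) exist exactly when $\beta>dq/(2q-1)$. These thresholds are $d,\ 2d/3,\ 3d/5,\dots$, and they decrease to $d/2$. Negative association holds for Poisson, simple random and stratified simple random sampling (Joag-Dev and Proschan 1983).

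The same weights can be used in ratio form, $\hat y_{rat}=\hat y^{[q]}\big/\sum_sw_iR_iG_i(\hat\phi)$.

**Corollary 2.** *Suppose that all conditions of Theorem 4 hold for the variable $y_i-\bar y_N$. Let $\hat V_{rat}$ be (14) computed from $y_i-\hat y_{rat}$. Then $(\hat y_{rat}-\bar y_N)/\hat V_{rat}^{1/2}\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

Finally, neither the bias bound (6) nor the threshold $d/2$ can be improved.

**Proposition 1.** *Consider a census, so that $n=N$, with $n$ large. Let $\lambda\le1/4$, and let $\phi$ range over the functions allowed by (B1) and (B2).*

*i) Under (C1) and (C2) with $h\le1/4$, the supremum of $|B|$ over $\phi$, the covariates and $\|y\|_p\le1$ is at least $c(h^\beta+m^{-1+1/p})-C/n$.*

*ii) If the $x_i$ form a regular grid in $[0,1]^d$, every estimator $T$ satisfies*

$$\sup_{\phi,\ \|y\|_\infty\le1}\mathrm E|T-\bar y_N|\ge cn^{-\beta/d}-n^{-1/2}.$$

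**Remark 5.** Two questions remain open here. Theorem 4 does not cover $\beta=d/2$. We also do not extend Theorems 3 and 4 to the arbitrary covariate configurations allowed in Theorem 1.

## A APPENDIX

### A.1 Assumptions

Below, $\lambda,\lambda_1,\dots,\lambda_5$ and $\kappa\le1$ are fixed positive numbers. The first group concerns the study variable and the design. Theorems 1 and 3 use none of it.

**(A1)** $N^{-1}\sum_U|y_i|^p\le\lambda_1$ for a fixed $p>2$.

**(A2)** $\mathrm{Var}(\sum_sw_iv_i)\le\lambda_2(nN)^{-1}\sum_Uv_i^2$ for every nonrandom $v\in\mathbb R^N$.

**(A3)** Inference is valid under full response: for some $v_0\ge0$,

$$\sqrt n(\bar y_\pi-\bar y_N)\xrightarrow{\mathcal L}\mathcal N(0,v_0),\qquad n\sum_{i,j\in s}\Omega_{ij}w_iy_iw_jy_j\to_pv_0 .$$

The symmetric matrix $\Omega$ is determined by $s$ and has spectral norm $\|\Omega\|=O_p(1)$.

Condition (A2) holds if the $I_i$ are nonpositively correlated except within clusters of bounded size, as is seen by splitting $v$ into positive and negative parts. The usual variance estimators for the designs in Remark 4 have $\|\Omega\|\le2$.

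The response mechanism satisfies the following.

**(B1)** Given $s$, the $R_i$ are independent Bernoulli$(\phi(x_i))$ variables, with $\lambda\le\phi\le1$. The floor in (1) satisfies $\tau\le\lambda/2$.

**(B2)** For some $0<\beta\le k+1$, the partial derivatives of $\phi$ up to order $\lceil\beta\rceil-1$ are bounded by $\lambda_3$. Those of the highest order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $\lambda_3$.

For $0<\eta\le1$, cut $[0,1]^d$ into $\lceil1/(\eta h)\rceil^d$ equal cubes, called *$\eta$-boxes*. Their side lies in $[\eta h/2,\eta h]$. For a set $Q$, let $\mu(Q)=N^{-1}\#\{i\in U:x_i\in Q\}$ and $\hat\mu(Q)=\sum_{i\in s,\,x_i\in Q}w_i$.

**(C1)** $K$ is Riemann integrable, $0\le K\le1$, $K=0$ outside $[-1,1]^d$, and $K\ge\kappa$ on $[-\kappa,\kappa]^d$.

**(C2)** $0<h\le1$, $m\ge1$ and $0<\rho\le\lambda_4h^d/n^2$.

**(C3)** $h\to0$ and $m\to\infty$. For each fixed $\eta$, eventually every $\eta$-box satisfies $\lambda_5^{-1}\le\mu(Q)/\mathrm{vol}(Q)\le\lambda_5$.

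By the Chernoff bound and the Borel–Cantelli lemma, the box condition holds almost surely if $Nh^d/\log N\to\infty$ and the $x_i$ are independent draws from a density bounded away from zero and infinity.

Theorem 2 uses the following consequences of the setting of DO.

**(D1)** $\min_i\pi_i\ge c$, and $|\mathrm E\prod_{l=1}^r(I_{j_l}-\pi_{j_l})|\le CN^{-r/2}$ for distinct $j_1,\dots,j_r$ and $2\le r\le8$.

**(D2)** (A1) holds with $p=4$, the response model is that of (B1), and $\phi\in C^{k+2}[0,1]$.

**(D3)** The $x_i$ are independent draws from a positive $C^1$ density $f$ on $[0,1]$. The kernel is continuous, symmetric, nonnegative, supported on $[-1,1]$ and positive at zero. Also $h\to0$ and $nh^2\to\infty$.

### A.2 Proofs of the results in Section 3

For a function $g$ of the response indicators, let $D_jg$ be its value at $R_j=1$ minus its value at $R_j=0$. We use two standard facts (Boucheron, Lugosi and Massart 2013, Theorems 3.1 and 6.7). The Efron–Stein inequality gives $\mathrm{Var}_s(g)\le\frac14\sum_j\mathrm E_s(D_jg)^2$. If $\sum_j(D_jg)^2\le v$ everywhere, then $\Pr_s\{|g-\mathrm E_sg|>t\}\le2e^{-t^2/(2v)}$.

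Throughout, $|L|$ is the matrix with entries $|L_{ij}|$, and

$$\gamma_i=\mathbf e_1'\mathbf T_i^{-1}\mathbf e_1,\qquad \ell_i=\gamma_i/n,\qquad b=L\phi-\phi.$$

**Proof of Theorem 1:** The function $F(u)=1/\max(u,\tau)$ is bounded and Lipschitz. Let $u_i^{j1}$ and $u_i^{j0}$ be the values of $u_i$ at $R_j=1$ and $R_j=0$. They differ by $L_{ij}$, and

$$D_j\hat y=w_jy_jF(u_j^{j1})+\sum_{i\ne j}w_iy_iR_i\{F(u_i^{j1})-F(u_i^{j0})\}.\tag{16}$$

Hence $|D_j\hat y|\le Cw_j\{|y_j|+(|L|^*|y|)_j\}$. By $w_j\le1/n$ and Lemma 1(iii), $\sum_j(D_j\hat y)^2\le C\|y\|_2^2/n$. This proves (5).

For the bias, write $B=\sum_sw_iy_i\alpha_i$, where $\alpha_i=\phi_i\mathrm E_s\{F(u_i)\mid R_i=1\}-1$. For $\theta\in[3\lambda/4,2]$ and all real $t$,

$$|F(\theta+t)-\theta^{-1}+t\theta^{-2}|\le Ct^2.$$

This is Taylor's theorem when $|t|\le\lambda/4$, and follows from the boundedness of $F$ otherwise. Given $R_i=1$, the variable $u_i-\phi_i-b_i$ has mean $L_{ii}(1-\phi_i)\in[0,\ell_i]$ and second moment at most $\ell_i$, by Lemma 1(ii). Therefore

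$$\alpha_i=-\frac{b_i}{\phi_i+b_i}+O(\ell_i)\qquad\text{whenever }|b_i|\le\lambda/4.\tag{17}$$

Since $\alpha_i$ is bounded, $|\alpha_i|\le C\{|b_i|+\min(1,\ell_i)\}$ in all cases. Hölder's inequality gives

$$|B|\le C\|y\|_2\|b\|_2+C\|y\|_p\Big(\sum_sw_i\ell_i\Big)^{1-1/p},$$

and (6) follows from Lemma 1(i) and (iv).

For the remainder, define

$$\Delta_i=\min(1,|u_i-\phi_i|+\ell_i^{1/2}),\qquad\Psi(v)=\sum_sw_iv_i^2\min(1,\ell_i+b_i^2).$$

We have $\mathrm E_s(u_i-\phi_i)^2\le\ell_i+b_i^2$. For any $v$ determined by $s$, Hölder's inequality and Lemma 1 thus give

$$\mathrm E_s\|v\Delta\|_2^2\le C\Psi(v)\le C\|v\|_p^2(m^{-1}+Mh^{2\beta})^{1-2/p}.\tag{18}$$

The segment from $u_i^{j0}$ to $u_i^{j1}$ contains $u_i$ and has length at most $\ell_i^{1/2}$. On it, $|F-\phi_i^{-1}|\le C\Delta_i$, and $|F'+\phi_i^{-2}|\le C\Delta_i$ almost everywhere. Insert these bounds in (16), write $R_i=\phi_i+\epsilon_i$, and note that $L_{jj}\le\Delta_j$. This yields

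$$D_j\mathcal E=D_j\hat y-w_j\psi_j=-\sum_{i\ne j}w_iy_i\phi_i^{-2}L_{ij}\epsilon_i+O\Big(w_j\big\{|y_j|\Delta_j+(|L|^*(|y|\Delta))_j\big\}\Big).$$

The squares of the last terms sum to at most $C\|y\Delta\|_2^2/n$. The second moments of the first terms sum to at most $C\sum_iw_i^2y_i^2\ell_i\le C\Psi(y)/n$, by Lemma 1(ii). Since $\mathrm E_s\mathcal E=0$, the Efron–Stein inequality gives

$$\mathrm E_s\mathcal E^2\le C\Psi(y)/n,\tag{19}$$

and (7) follows from (18). □

**Proof of Corollary 1:** Average (5) and (6) over the design. Use $\mathrm EM=1$, $\mathrm E\|y\|_p^p=N^{-1}\sum_U|y_i|^p$ for finite $p$, and the Cauchy–Schwarz inequality. □

**Proof of Theorem 2:** Here $n\asymp N$ and $w_i\asymp1/N$. The case $r=2$ of (D1) gives (A2). After rescaling $K$ and $\rho$ by a constant, (B2) holds with $\beta=k+1$, and (C1)–(C3) hold eventually, almost surely. Take $\tau=\lambda/2$.

We use the notation of Lemma 2. Each unit is good except with probability $O(m^{-4})$. A good sampled unit has $\ell_i\le C/m$ and $|b_i|\le C(h^{k+1}+1/n)$.

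*The floor.* The two reciprocal propensities are $O(m)$, and eventually they agree unless $u_i<\tau$. For a good unit, Hoeffding's inequality gives $\Pr_s\{u_i<\tau\}\le e^{-cm}$. Their difference, multiplied by $I_i$, therefore has second moment $O(m^2(m^{-4}+e^{-cm}))$. Minkowski's inequality gives

$$\mathrm E(\hat y^\circ-\hat y)^2=O(m^{-2}).\tag{20}$$

*The remainder.* Separating good and other units in (19) gives

$$\mathrm E\mathcal E^2=O\big(n^{-1}(m^{-1}+h^{2k+2})\big).\tag{21}$$

*The conditional bias.* Let $\tilde b=\tilde L\phi-\phi$, which is uniformly $O(h^{k+1}+1/n)$. Put

$$\tilde\alpha_i=-\tilde b_i/(\phi_i+\tilde b_i),\qquad \tilde B=N^{-1}\sum_Uy_i\tilde\alpha_i.$$

Let $P_i$ be the Taylor polynomial of degree $k$ of $\phi$ at $x_i$, and set

$$\zeta_i=h^{-1}\sum_{j\in s}w_jK(x_{ij})z(x_{ij})\{\phi_j-P_i(x_j)\},\qquad\tilde\zeta_i=\mathrm E\zeta_i=O(h^{k+1}).$$

By (26), $\tilde b_i=\mathbf e_1'\tilde{\mathbf S}_i^{-1}\tilde\zeta_i+O(1/n)$. Likewise $b_i=\mathbf e_1'\mathbf S_i^{-1}\zeta_i+O(1/n)$ for good sampled units. For these units, (17) gives

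$$|\alpha_i-\tilde\alpha_i|\le C\big(m^{-1}+|\zeta_i-\tilde\zeta_i|+h^{k+1}\|\mathbf S_i-\tilde{\mathbf S}_i\|\big).$$

By (A2) and (C3), $\mathrm E\|\mathbf S_i-\tilde{\mathbf S}_i\|^2\le C/m$ and $\mathrm E|\zeta_i-\tilde\zeta_i|^2\le Ch^{2k+2}/m$. For the other units, $\alpha_i-\tilde\alpha_i$ is bounded. Hence

$$\mathrm E\{I_i(\alpha_i-\tilde\alpha_i)^2\}\le C(m^{-2}+h^{2k+2}/m).$$

Also, $\sum_sw_iy_i\tilde\alpha_i$ has mean $\tilde B$ and, by (A2), variance $O((h^{2k+2}+n^{-2})/n)$. By Minkowski's inequality,

$$\mathrm E(B-\tilde B)^2=O(m^{-2}+h^{2k+1}/n).\tag{22}$$

Equations (4) and (20)–(22) prove (8). Next, $\mathrm EZ=0$ and $\mathrm{Var}(Z)=\mathrm{Var}(\bar y_\pi)+\mathrm EV_R$. This is $O(1/n)$ by (A2) and Lemma 1(iii), so (9) follows.

*The order of the bias.* By (8), $\mathrm E\hat y^\circ-\bar y_N-\tilde B$ is $O(m^{-1}+h^{k+1}m^{-1/2})$, hence $O(m^{-1}+h^{2k+2})$. It remains to bound $\tilde B$. For odd $k$, the uniform bound on $\tilde b$ suffices.

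Let $k$ be even. The units with $x_i\notin[h,1-h]$ form a fraction $O(h)$ of $U$. By Hölder's inequality with $p=4$, they contribute $O(h^{k+7/4}+1/n)$.

For the other units, put $\sigma_r=\int t^rK(t)\,dt$ and $\varrho=h+\{\log N/(Nh)\}^{1/2}$. Bernstein's inequality given $x_i$, a union bound and the Borel–Cantelli lemma show that, almost surely and uniformly in these units,

$$(Nh)^{-1}\sum_{j\in U}K(x_{ij})x_{ij}^r=f(x_i)\sigma_r+O(\varrho),\qquad0\le r\le2k+1.$$

Consequently,

$$\tilde{\mathbf S}_i=f(x_i)(\sigma_{r+r'})_{r,r'=0}^k+\Lambda+O(\varrho),\qquad\tilde\zeta_i=h^{k+1}\Big\{\frac{\phi^{(k+1)}(x_i)f(x_i)}{(k+1)!}(\sigma_{r+k+1})_{r=0}^k+O(\varrho)\Big\}.$$

The matrix $f(x_i)(\sigma_{r+r'})+\Lambda$ has a uniformly bounded inverse and no entries linking even to odd indices. The first row of its inverse is thus supported on even $r$, where $\sigma_{r+k+1}=0$. So $\tilde b_i=O(h^{k+1}\varrho+1/n)$.

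If $h\ge N^{-1/5}$, then $\varrho=O(h^{3/4})$. Otherwise,

$$h^{k+1}\varrho\le h^{k+2}+h^{2k+2}\log N+(Nh)^{-1}=O(h^{k+7/4}+m^{-1}).$$

In both cases (10) follows. □

**Proof of Theorem 3:** By (11) and Lemma 1(ii) and (iv),

$$|L_{jl}|\le\Gamma/m,\qquad\sum_l|L_{jl}|\le\Gamma^2,\qquad\gamma_j\le Ch^{-d},\qquad\|b\|_\infty\le C(h^\beta+1/n).$$

We work with Laurent polynomials in $(t_j)_{j\in s}$. The degree of a monomial is the sum of the absolute values of its exponents. Let $|g|_*$ be the sum of the absolute values of the coefficients of $g$. Then

$$|g_1g_2|_*\le|g_1|_*|g_2|_*,\qquad\sum_j|\partial_jg|_*\le\deg(g)\,|g|_*.\tag{23}$$

If $g$ has bounded degree, then on $\mathcal K=[\tau,1+\Gamma^2]^s$ its supremum and its Lipschitz constant for the maximum norm are at most $C|g|_*$. These bounds do not depend on the number of variables. Note that $\hat\phi\in\mathcal K$.

*Size of the operator.* In the notation of (2), $\mathrm E\xi_j=L_{ji}(1-t_i)$. For $r\ge2$, the joint cumulant of $\xi_{j_1},\dots,\xi_{j_r}$ is

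$$\sum_{l\ne i}L_{j_1l}\cdots L_{j_rl}\,\chi_r(t_l),$$

where $\chi_r$ is the $r$th Bernoulli cumulant, a fixed polynomial of degree $r$. So a cumulant of order $r\ge1$ has norm at most $Cm^{-\max(1,r-1)}$. The exponent $\max(1,r-1)$ is an integer no smaller than $r/2$. A moment is a sum, over set partitions, of products of cumulants. Hence

$$|A^i_{j_1\dots j_r}|_*\le Cm^{-\lceil r/2\rceil},\qquad 1\le r\le2q.\tag{24}$$

This polynomial has degree at most $r$. It involves only variables $t_l$ with $x_l$ within distance $h$ of one of $x_{j_1},\dots,x_{j_r}$.

By (23) and (24), $|\mathcal B_ig|_*\le Cm^{-1}|g|_*$ for $g$ of bounded degree. By induction, for $r\le q$ the function $\mathcal B_i^r(1/t_i)$ has bounded degree and norm at most $Cm^{-r}$. It involves only variables $t_l$ with $|x_l-x_i|_\infty\le rh$. In particular, $H_i=G_i-1/t_i$ satisfies $|H_i|_*\le C/m$, which proves the second part of (13).

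*Bias.* We claim that, for $g$ of bounded degree,

$$\big|\mathrm E_s\{g(\hat\phi)\mid R_i=1\}-(g+\mathcal B_ig)(\phi)\big|\le C|g|_*(\|b\|_\infty+m^{-q}).\tag{25}$$

It suffices to treat a monomial with coefficient one, which involves a bounded number of variables. Given $R_i=1$, we have $u=\phi+b+\xi$, where $\xi=L(R-\phi)$ has moments $A^i(\phi)$ and $\|\xi\|_\infty\le\Gamma^2$. Dropping $b$ changes $g(\max(u,\tau))$ by at most $C\|b\|_\infty$.

The function $\xi\mapsto g(\max(\phi+\xi,\tau))$ differs from its Taylor polynomial of degree $2q-1$ at zero by at most $C\sum_j\xi_j^{2q}$, the sum being over the variables of $g$. This is Taylor's theorem if all these $|\xi_j|$ are at most $\lambda/2$, and follows from boundedness otherwise. The Taylor polynomial has expectation $(g+\mathcal B_ig)(\phi)$. Now (24) with $r=2q$ proves (25).

The series in (2) telescopes:

$$G_i+\mathcal B_iG_i=1/t_i-(-\mathcal B_i)^q(1/t_i).$$

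Taking $g=G_i$ in (25) gives $|\mathrm E_s\{R_iG_i(\hat\phi)\}-1|\le C(\|b\|_\infty+m^{-q})$. This proves (12).

*Variance.* Changing $R_j$ moves $\hat\phi_l$ by at most $\Gamma w_jh^{-d}$, and only if $l\sim j$. Therefore

$$|D_j(\hat y^{[q]}-\hat y)|\le\frac Cm w_j\{|y_j|+(\mathbf J|y|)_j\},\qquad \mathbf J_{ji}=w_ih^{-d}\,1\{|x_i-x_j|_\infty\le qh\}.$$

The matrix $\mathbf J$ has nonnegative entries and is self-adjoint for $\|\cdot\|_2$. Its row sums are bounded, because by (11) every cube of side $h$ has sample weight at most $\Gamma h^d$. By Schur's test it has bounded norm. The Efron–Stein inequality gives the first part of (13). □

**Proof of Theorem 4:** There are $O(n/m)$ boxes in Lemma 2. The probability that some box is unbalanced is $O(n/m^2)$ in general and $O(ne^{-cm})$ under negative association. By (15), the sample is therefore regular with probability tending to one in every case covered by the theorem. Also, $M$ and $\|y\|_p$ are $O_p(1)$.

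*Normality.* Combining (4), (7), (12), (13) and Lemma 3 gives

$$\sqrt n(\hat y^{[q]}-\bar y_N)=\sqrt n(\bar y_\pi-\bar y_N)+\sqrt n\sum_sw_j\tilde\psi_j\epsilon_j+o_p(1).$$

Given $s$, the second term has variance $\sum_sw_j\tilde v_j=nV_R+o_p(1)$, where

$$\tilde v_j=nw_j\tilde\psi_j^2\phi_j(1-\phi_j)\le\tilde\psi_j^2 .$$

The $\tilde v_j$ are nonrandom and have a bounded population moment of order $p/2>1$. Truncation and (A2) give $\sum_sw_j\tilde v_j-N^{-1}\sum_U\tilde v_j\to_p0$. It suffices to argue along subsequences on which $N^{-1}\sum_U\tilde v_j$ converges, say to $v_1$.

The summands are conditionally independent, and

$$\max_{j\in s}\sqrt n\,w_j|\tilde\psi_j|\le n^{1/p-1/2}\|\tilde\psi\|_p\to_p0.$$

Hence the conditional characteristic function of the second term tends in probability to $e^{-v_1t^2/2}$. The first term is determined by $s$. By (A3) and bounded convergence, the sum tends in law to $\mathcal N(0,v_0+v_1)$. This last step is the usual two-phase argument (Chen and Rao 2007).

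*The first two sums in (14).* Put $c_i=w_iy_i$, and let $|\cdot|$ be the Euclidean norm. These sums equal $\mathcal V(\hat c)$, where

$$\mathcal V(t)=\sum_{i\ne j}\Omega_{ij}t_it_j+\sum_i\Omega_{ii}c_it_i.$$

We have $|c|^2=O_p(1/n)$ and $\max_{i\in s}c_i^2=o_p(1/n)$. By (18),

$$|\hat c-cR/\phi|^2\le C\|y\Delta\|_2^2/n=o_p(1/n).$$

So $\mathcal V(\hat c)=\mathcal V(cR/\phi)+o_p(1/n)$. Next, $\mathrm E_s\mathcal V(cR/\phi)=c'\Omega c$. Expand $\mathcal V(cR/\phi)$ into terms linear and quadratic in the $\epsilon_i$, and use $\sum_j\Omega_{ij}^2\le\|\Omega\|^2$. This gives

$$\mathrm{Var}_s\mathcal V(cR/\phi)\le C\|\Omega\|^2|c|^2\max_{i\in s}c_i^2=o_p(n^{-2}).$$

Thus $n\mathcal V(\hat c)\to_pv_0$.

*The last sum in (14).* Lemma 1 gives

$$\|\hat\psi-\psi\|_2\le C\|y\Delta\|_2+\|L^*(\epsilon y/\phi^2)\|_2,\qquad\mathrm E_s\|L^*(\epsilon y/\phi^2)\|_2^2\le C\sum_sw_i^2\gamma_iy_i^2\le C\Psi(y).$$

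By (18) and Lemma 3, replacing $\hat\psi$ by $\tilde\psi$ changes the sum by $o_p(1/n)$. Replacing $(1-\hat\phi_j)_+$ by $1-\phi_j$ then changes it by at most $\|\tilde\psi\|_2\|\tilde\psi\Delta\|_2/n$, which is $o_p(1/n)$ by (18).

After multiplication by $n$, the resulting sum has conditional mean $\sum_sw_j\tilde v_j$. Its conditional variance is at most $n\max_{j\in s}(w_j\tilde\psi_j)^2\|\tilde\psi\|_2^2\to_p0$. Hence $n\hat V\to_pv_0+v_1$, and Slutsky's theorem completes the proof. □

**Proof of Corollary 2:** The difference $\hat y_{rat}-\bar y_N$ is the estimator (3) for $y_i-\bar y_N$, divided by the estimator (3) for the constant $1$. By Theorems 1 and 3 and (A2), the denominator tends to one in probability.

As a function of $y$, $n\hat V$ is a quadratic form. By Lemma 1(iii), its norm with respect to $\|\cdot\|_2$ is at most $C(1+\|\Omega\|)$. Replacing $\bar y_N$ by the consistent estimator $\hat y_{rat}$ therefore changes it by $o_p(1)$. Now apply Theorem 4. □

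**Proof of Proposition 1:** (i) We use one population for each term.

Take $J+1$ points at mutual distances at least $2h$, where $J=\lfloor(2h)^{-d}\rfloor-1\asymp h^{-d}$. At each of $J$ points put one unit, with $y_i=(n/J)^{1/p}$. Put the other units at the last point, with $y_i=0$, and let $\phi=1/2$. An isolated unit has $u_i=R_i/(1+n\rho/K(0))$, so $\alpha_i=-1/2+O(1/n)$. Thus $|B|\ge c(J/n)^{1-1/p}$, which has the order of $m^{-1+1/p}$.

Next, distribute the units as evenly as possible over $k+2$ equally spaced points on a coordinate axis, from the origin to distance $\kappa h$. Let $y$ be the indicator of the origin. Let $\phi(x)=1/2+ch^\beta g(x/h)$, where $g$ is a fixed smooth bump such that $g(x/h)$ is one at the origin and zero at the other points.

A polynomial of degree at most $k$ has vanishing $(k+1)$th difference. If it equals one at the origin, it therefore has modulus at least $2^{-k-1}$ at one of the other points. For a unit $i$ at the origin, the variational formula in the proof of Lemma 1 gives $1/\gamma_i\ge K(0)\mu(\{0\})+c$. It follows that

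$$\ell_i=O(1/n),\qquad \sum_{j:\,x_j=0}L_{ij}=K(0)\mu(\{0\})\gamma_i\in[0,1-c].$$

By (26), $\sum_jL_{ij}=1+O(1/n)$. So $|b_i|\le\lambda/4$ and $b_i\le-ch^\beta+C/n$. Then (17) gives $B\ge ch^\beta-C/n$.

(ii) We use a mixture argument of the kind introduced by Robins and Ritov (1997). Let $\delta=cn^{-\beta/d}$.

Under the first prior, the $y_i$ are independent uniform signs and $\phi_i=1/2+\delta y_i$. For small $c$, disjoint smooth bumps extend these values to a function satisfying (B1) and (B2). Under the second prior, $\phi=1/2$ and the $y_i$ are independent signs with mean $2\delta$.

Under both priors the observations are independent, with $\Pr\{R_i=0\}=1/2$ and $\Pr\{R_i=1,y_i=\pm1\}=1/4\pm\delta/2$. So $T$ has the same law under both. The mean absolute deviation of $\bar y_N$ from $0$ and from $2\delta$, respectively, is at most $n^{-1/2}$. The two Bayes risks therefore sum to at least $2\delta-2n^{-1/2}$. □

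### A.3 Lemmas

For $k=0$, part (iii) of the first lemma is a version of the covering inequalities of Stone (1977) and Devroye and Wagner (1980). To reach every degree, we combine the covering with the fact that leverages sum to the rank.

**Lemma 1.** *Assume (B2), (C1) and (C2). For every sample:*

*i) $\sum_{i\in s,\,i\sim j}w_i\gamma_i\le C$ for all $j$, and $\sum_sw_i\ell_i\le C/m$;*

*ii) $\sum_jL_{ij}^2/w_j\le\gamma_i$, $\ \sum_jL_{ij}^2\le\ell_i$, and $0\le L_{ii}=K(0)w_i\gamma_i\le\min(1,\ell_i)$;*

*iii) $L$, $|L|$ and their adjoints have norm at most $C$ for $\|\cdot\|_2$;*

*iv) $|b_i|\le C\{h^\beta\sum_j|L_{ij}|+(\rho\gamma_i)^{1/2}\}$ and $\|b\|_2\le C(M^{1/2}h^\beta+1/n)$.*

**Proof of Lemma 1:** (i) Partition $\mathbb R^d$ into cubes of side $\kappa h$, and let $s_Q$ be the set of sampled units in one cube $Q$. Consider the restrictions to $s_Q$ of polynomials of degree at most $k$, with the inner product weighted by the $w_j$. Let $p_1,\dots,p_r$ be an orthonormal basis, where $r\le\binom{k+d}d$.

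For $i\in s_Q$ and $P(x)=\theta'z(x-x_i)$, the Cauchy–Schwarz inequality and (C1) give

$$(\mathbf e_1'\theta)^2=P(x_i)^2\le\Big\{\sum_lp_l(x_i)^2\Big\}\sum_{j\in s_Q}w_jP(x_j)^2\le\kappa^{-1}\Big\{\sum_lp_l(x_i)^2\Big\}\,\theta'\mathbf T_i\theta .$$

Since $\gamma_i=\max_{\theta\ne0}(\mathbf e_1'\theta)^2/\theta'\mathbf T_i\theta$, we obtain $\sum_{s_Q}w_i\gamma_i\le r/\kappa$. A bounded number of cubes covers $\{x:|x-x_j|_\infty\le h\}$, and $O(h^{-d})$ cubes cover $[0,1]^d$.

(ii) Since $K^2\le K$,

$$\sum_jL_{ij}^2/w_j\le\mathbf e_1'\mathbf T_i^{-1}(\mathbf T_i-\rho\mathbf I)\mathbf T_i^{-1}\mathbf e_1\le\gamma_i.$$

The other claims follow from $w_j\le1/n$ and $\mathbf T_i\succeq w_iK(0)\mathbf e_1\mathbf e_1'$.

(iii) By (ii) and the Cauchy–Schwarz inequality, $(|L|v)_i^2\le\gamma_i\sum_{j\sim i}w_jv_j^2$. By (i),

$$\||L|v\|_2^2\le\sum_jw_jv_j^2\sum_{i\sim j}w_i\gamma_i\le C\|v\|_2^2.$$

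The bounds for $L$ and the adjoints follow.

(iv) Let $P_i(x)=\theta_i'z(x-x_i)$ be the Taylor polynomial of $\phi$ of degree $\lceil\beta\rceil-1$. Then $|\theta_i|\le C$, and $|\phi_j-P_i(x_j)|\le Ch^\beta$ for $j\sim i$. Since $\sum_jL_{ij}P_i(x_j)=\mathbf e_1'\mathbf T_i^{-1}(\mathbf T_i-\rho\mathbf I)\theta_i$ and $\mathbf T_i\succeq\rho\mathbf I$,

$$b_i=\sum_jL_{ij}\{\phi_j-P_i(x_j)\}-\rho\,\mathbf e_1'\mathbf T_i^{-1}\theta_i,\qquad|\rho\,\mathbf e_1'\mathbf T_i^{-1}\theta_i|\le(\rho\gamma_i)^{1/2}|\theta_i|.\tag{26}$$

This proves the first bound. For the second, apply (iii) to the constant vector, and note that $\rho\sum_sw_i\gamma_i\le C/n^2$ by (i) and (C2). □

For the remaining lemmas we rescale $\mathbf T_i$. For $i\in U$, put

$$\mathbf S_i=h^{-d}\sum_{j\in s}w_jK(x_{ij})z(x_{ij})z(x_{ij})'+\Lambda,\qquad\tilde{\mathbf S}_i=\mathrm E\mathbf S_i.$$

Here $\Lambda$ is diagonal, with entry $\rho h^{-d-2r}$ for a monomial of degree $r$. Then

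$$L_{ij}=w_jh^{-d}K(x_{ij})\,\mathbf e_1'\mathbf S_i^{-1}z(x_{ij}).\tag{27}$$

The census smoother $\tilde L$ is given by (27) with $1/N$ and $\tilde{\mathbf S}_i$ in place of $w_j$ and $\mathbf S_i$. The *window* of $x$ is the set $\{x':|x'-x|_\infty\le h\}$.

**Lemma 2.** *Assume (C1)–(C3), and fix a sufficiently small $\eta_0$ depending only on $d,k,\kappa$. Call an $\eta_0$-box $Q$ balanced if $1/2\le\hat\mu(Q)/\mu(Q)\le2$. Call $i\in U$ good if all boxes meeting the window of $x_i$ are balanced. Eventually:*

*i) $\|\tilde{\mathbf S}_i^{-1}\|\le C$ for all $i$. For good $i$, $\|\mathbf S_i^{-1}\|\le C$ and (11) holds with a fixed $\Gamma$.*

*ii) The probability that a given box is unbalanced is at most $C/m$ under (A2), at most $C/m^4$ under (D1), and at most $2e^{-cm}$ under negative association.*

**Proof of Lemma 2:** (i) Some cube of side $\kappa h/2$ with a vertex at $x_i$ lies in $[0,1]^d$. In the variable $(x-x_i)/h$ it is one of $2^d$ fixed cubes, and $K\ge\kappa$ on it.

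By equivalence of norms, a polynomial $\theta'z$ with $|\theta|=1$ has maximum modulus at least $c$ on this cube, and Lipschitz constant at most $C$. Its modulus is thus at least $c/2$ on a subcube of fixed size. For small $\eta_0$, that subcube contains a whole rescaled box $Q$. Hence

$$\theta'\mathbf S_i\theta\ge ch^{-d}\hat\mu(Q),\qquad\theta'\tilde{\mathbf S}_i\theta\ge ch^{-d}\mu(Q).$$

The claims follow from (C3) and (27).

(ii) We have $\hat\mu(Q)-\mu(Q)=\sum_{x_j\in Q}w_j(I_j-\pi_j)$, with $w_j\le1/n$ and $n\mu(Q)\asymp m$. The first bound is Chebyshev's inequality. The third is the Chernoff bound, which remains valid under negative association (Dubhashi and Ranjan 1998).

For the second bound, expand the eighth moment. Consider a term in which $r$ indices occur once and $r'$ indices occur more than once, so that $r+2r'\le8$. Each power of $I_j-\pi_j$ is an affine function of $I_j-\pi_j$ with coefficients bounded by one. By (D1), the expected product of the centered indicators is $O(N^{-r/2})$.

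The box contains $O(m)$ units, so there are $O(m^{r+r'})$ such terms. Since $m^{r+r'}N^{-r/2}\le m^4$, the eighth moment is $O(m^4/n^8)$. Markov's inequality finishes the proof. □

**Lemma 3.** *Assume (A1), (A2), (B1), (B2) and (C1)–(C3). Let $a=y/\phi$ and $\tilde\psi=a-\tilde L'a$, a nonrandom vector. Then $N^{-1}\sum_U|\tilde\psi_j|^p=O(1)$ and $\|\psi-\tilde\psi\|_2\to_p0$.*

**Proof of Lemma 3:** By Lemma 2(i) and (C3), the absolute row and column sums of $\tilde L$ are bounded. So $\tilde L'$ is bounded on every $\ell^r(U)$, which proves the first claim.

By this and Lemma 1(iii), the coordinates with $|a_i|>T$ contribute at most $CT^{2-p}$ to the mean square of $\|L^*a-\tilde L'a\|_2$. We may therefore assume that $a$ is uniformly bounded.

Fix a small $\eta$, and let $\tilde\theta_i=\tilde{\mathbf S}_i^{-1}\mathbf e_1$. Call an $\eta$-box $Q$ *accurate* if

$$\Big|\sum_{i\in U,\,x_i\in Q}(I_iw_i-N^{-1})v_i\Big|\le\eta\mu(Q)$$

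for $v_i=1$ and for $v_i$ equal to each coordinate of $a_i\tilde\theta_i$. By (A2), a box is inaccurate with probability $O(1/m)$, for fixed $\eta$.

Let $g$ be $K$ times a monomial of degree at most $2k$. Suppose that all boxes meeting the window of $x$ are accurate. Replacing $g$ by a constant on each box shows that, for the same vectors $v$,

$$h^{-d}\Big|\sum_U(I_iw_i-N^{-1})v_i\,g\big(\pm(x_i-x)/h\big)\Big|\le C\eta+Ch^{-d}\sum_Q\mathrm{vol}(Q)\,\mathrm{osc}_Q\le\omega(\eta).\tag{28}$$

Here $\mathrm{osc}_Q$ is the oscillation of $g(\pm(\cdot-x)/h)$ on $Q$. By Riemann integrability, $\omega(\eta)$ can be chosen independently of $x$ and $h$, with $\omega(\eta)\to0$ as $\eta\to0$.

Let $s_0$ consist of the sampled units $j$ with no inaccurate box within distance $2h$ of $x_j$. For $j\in s_0$ and $i\sim j$, (28) with $v=1$ gives $\|\mathbf S_i-\tilde{\mathbf S}_i\|\le C\omega(\eta)$. For small $\eta$, it follows that $|\mathbf S_i^{-1}\mathbf e_1-\tilde\theta_i|\le C\omega(\eta)$. By (27),

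$$(L^*a)_j=h^{-d}\sum_{i\in s}w_ia_iK(x_{ij})\,z(x_{ij})'\mathbf S_i^{-1}\mathbf e_1.$$

Replace $\mathbf S_i^{-1}\mathbf e_1$ by $\tilde\theta_i$ and apply (28) again. This gives $|(L^*a)_j-(\tilde L'a)_j|\le C\omega(\eta)$ on $s_0$.

Let $\mathcal Q$ be the union of the boxes at distance more than $3h$ from every inaccurate box. Then $\mathrm E\mu(\mathcal Q)\to1$ and $\hat\mu(\mathcal Q)\ge(1-\eta)\mu(\mathcal Q)$. Since $M\to_p1$, we have $\hat\mu(\mathcal Q^c)\le\eta+o_p(1)$.

For $j\in s\setminus s_0$, the point $x_j$ and all $x_i$ with $i\sim j$ lie in $\mathcal Q^c$. Apply Lemma 1(iii) to $a$ restricted to $\mathcal Q^c$, and use the boundedness of $\tilde L'a$. Together with the bound on $s_0$, this gives

$$\|L^*a-\tilde L'a\|_2^2\le C\omega(\eta)^2M+C\hat\mu(\mathcal Q^c)\le C\{\omega(\eta)^2+\eta\}+o_p(1).$$

Letting $\eta\to0$ proves the second claim. □
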